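\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dK}{\mathsf{d}_K}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathscr{P}(\Xi)}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{A Sharp Threshold for Statistical Robustness of the\\ Late Arrival Penalised User Equilibrium}
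\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watling's late arrival penalised user equilibrium (LAPUE) describes route choice when travel times are random and lateness is costly. In a recent paper \cite{LX}, Li and Xu smooth the lateness penalty with a parameter $t>0$ and prove that the sample average estimator of the equilibrium is statistically robust. They require strong regularity at every distribution, their constant contains the factor $1/t$, and they leave the original model $t=0$ open. In this paper, we settle that case and identify when regularity assumptions can be dropped. To each network with given deadlines we attach a critical ratio $\lambda^*\in(0,\infty]$, the smallest positive root of finitely many explicit polynomials. If the value of lateness is less than $\lambda^*$ times the value of time, then the estimated arc flows are robust for all separable travel times satisfying a growth condition, including BPR functions. The bound holds for every sample size, it does not deteriorate as $t\downarrow0$, and its constant is best possible at $t=0$. Above $\lambda^*$, there are affine travel times for which no rule for selecting an equilibrium is robust. With one origin-destination pair, $\lambda^*=\infty$ on extension-parallel networks and $\lambda^*\le1$ on all others. For regular equilibria, we also extend the theorem of Li and Xu to $t=0$ on every network, with any penalty and nonseparable travel times.
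\end{abstract}

\textbf{Key words.} LAPUE, data perturbation, statistical robustness, nonadditive path costs, critical ratio, network topology

\section{Introduction}

In a user equilibrium, every traveller takes a path of least disutility. Watling \cite{Wat} lets travel times be random and adds to the expected travel cost a charge for the expected delay beyond a deadline. The resulting LAPUE solves a stochastic variational inequality. Since the underlying distribution has to be replaced by data, and data may be recorded with errors or come from a shifted distribution, one would like the law of the computed equilibrium to change little when the law of the data does. This property is known as statistical robustness.

Guo and Xu \cite{GX21,GX23} develop quantitative statistical robustness in the Kantorovich metric $\dK$ for optimization problems and stochastic generalized equations. Li and Xu \cite{LX} bring this approach to traffic assignment. They introduce a modified model (MLAPUE) in which the penalty is smoothed over a window of half-width $t>0$. Their main result \cite[Theorem 3.3]{LX} states that the estimator $\hat f_M$ built from $M$ observations satisfies
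\begin{equation}\label{eq:LX}
\dK\big(P^{\otimes M}\circ\hat f_M^{-1},\,Q^{\otimes M}\circ\hat f_M^{-1}\big)\le \tilde C\Big(c_1+\frac{c_2}{t}\Big)\dK(P,Q).
\end{equation}
It assumes a continuous selection of equilibria that is strongly regular, in the sense of Robinson \cite{Rob}, at every distribution. The factor $\tilde C$ comes from a compactness argument. Li and Xu ask whether the LAPUE itself is robust and whether strong regularity can be relaxed. They note that regularity fails on the Nguyen--Dupuis network, where path flows are not unique.

The difficulty is that the lateness penalty is not additive over arcs. Nonadditive traffic equilibrium problems \cite{GB} are in general not monotone, although Agdeppa et al.\ \cite{AYF} give monotone reformulations of a class of them. Hence sensitivity bounds that rest on strong monotonicity, such as those used by Cherukuri \cite{Che} for risk-averse routing, do not apply. Another line of research asks which networks guarantee a property for all cost functions. Milchtaich \cite{Mil} answers this for uniqueness under user-specific costs, and Holzman and Law-yone \cite{HL} for the existence of strong equilibria.

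In this paper, we ask the same kind of question about statistical robustness. Let $\lambda$ be the value of lateness divided by the value of time. First, we define a critical ratio for each network and show that, below it, the estimated flow on each arc $a$ satisfies
\[
\dK\big(P^{\otimes M}\circ\hat v_{M,a}^{-1},\,Q^{\otimes M}\circ\hat v_{M,a}^{-1}\big)\le\Big(\frac{\kappa_{a,t}L}{m_a}\,\dK(P,Q)\Big)^{1/n_a}.
\]
Here $L$ is the Lipschitz constant of the travel times in the data, $m_a$ and $n_a$ describe their growth in the flow, and $\kappa_{a,t}$ is explicit and nondecreasing in $t\ge0$. No differentiability, regularity or uniqueness of path flows is assumed. Second, we prove that for the LAPUE both the critical ratio and the constant are exact, on every network (Theorem \ref{thm:main}). Third, we extend the theorem of Li and Xu to $t=0$ for regular equilibria, whatever the value of $\lambda$ (Theorem \ref{thm:reg}).

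Several tools come from elsewhere. Comparing the signs of corresponding minors of two matrices is a known test for injectivity \cite{CF,Mul}. Lemma \ref{lem:CB} is a two-matrix form of the fact that a weighted least squares solution is a convex combination of basic solutions \cite{BT}. Absorbing complementarity conditions into a diagonal matrix is standard for $P$-matrices, see e.g.\ \cite{CX}. The passage from stability to statistical robustness follows \cite{GX21,LX}, and our notion of regularity at $t=0$ is modelled on Izmailov \cite{Izm}.

Section \ref{sec:model} presents the model and the critical ratio. Section \ref{sec:SR} states the robustness results, Section \ref{sec:ex} works out three networks, and Section \ref{sec:con} concludes. The proofs are in the appendix. Our notation is as follows.
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\A$: the set of arcs, with $|\A|=A$;
\item $R_k$: a nonempty set of simple paths joining origin-destination (OD) pair $k=1,\dots,W$;
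\item $\mathcal R$: the union of the sets $R_k$, with $|\mathcal R|=N$;
\item $\Delta$, $\Pi$: the arc-path and OD-path incidence matrices; $\Delta_a$ is the row of arc $a$;
\item $x_S$, $\Pi_S$: the entries or columns indexed by $S\subseteq\mathcal R$;
\item $e_r$, $\mathbf 1_S$: the $r$th unit vector and the indicator vector of $S$;
\item $\PP$: the probability measures on a compact subset $\Xi$ of a Euclidean space, with the metric $\dK$ (see Appendix \ref{app:pre}).
\end{itemize}

\section{The LAPUE model and its critical ratio}\label{sec:model}

\subsection{LAPUE and MLAPUE models}

Given demands $q_k>0$ with sum $\bar q$, the feasible path flows form the set $D=\{f\in\R^N_+:\Pi f=q\}$. The arc flows are $v=\Delta f$, the arc travel times are $T(v,\xi)$ with $\xi\in\Xi$ random, and the path travel times are $C(f,\xi)=\Delta^\top T(\Delta f,\xi)$. Each OD pair has a positive deadline, and $\tau_r$ denotes the deadline of the pair joined by $r$. The disutility of path $r$ is
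\[
\theta_0d_r+\theta_1C_r+\theta_2h(C_r-\tau_r,t),\qquad h(z,t)=\frac12\int_{-1}^1\max\{z+tu,0\}\,du,
\]
where $\theta_1>0$, $\theta_2\ge0$, and $d_r$ collects the attributes of the path that do not depend on flow. Thus $h(z,0)=\max\{z,0\}$ is Watling's penalty. For $t>0$ we have $h(z,t)=(z+t)^2/(4t)$ on $[-t,t]$ and $h(z,t)=h(z,0)$ elsewhere, which is the penalty of \cite{LX}.

We divide by $\theta_1$, write $d$ for $\theta_0d/\theta_1$, and put $\lambda=\theta_2/\theta_1$. For $c\in\R^A_+$ and $P\in\PP$, let
\[
G_t(c)=\Big((\Delta^\top c)_r+\lambda h\big((\Delta^\top c)_r-\tau_r,t\big)\Big)_{r\in\mathcal R},\qquad
\phi_t(f,P)=d+\E_P\big[G_t(T(\Delta f,\xi))\big].
\]
Let $\F_t(P)$ be the solution set of $0\in\phi_t(f,P)+\mathcal N_D(f)$, where $\mathcal N_D$ is the normal cone. Its elements are the LAPUE if $t=0$ and the MLAPUE if $t>0$. Equivalently, $f\in D$ lies in $\F_t(P)$ if there is $\mu\in\R^W$ with
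\begin{equation}\label{eq:comp}
\rho:=\phi_t(f,P)-\Pi^\top\mu\ge0,\qquad \rho_rf_r=0\quad(r\in\mathcal R).
\end{equation}
We regard the network, the deadlines and $\lambda$ as given, and call a choice of $(q,d,\Xi,T)$ an \emph{instance}. The next assumption is in force throughout.

\begin{assumption}\label{a:lip}
The map $T:\Delta D\times\Xi\to\R^A_+$ is continuous, and
$\sum_{a}|T_a(v,\xi)-T_a(v,\xi')|\le L\|\xi-\xi'\|$ for all $v\in\Delta D$ and $\xi,\xi'\in\Xi$.
\end{assumption}

It makes $\phi_t(f,P)$ jointly continuous in $(t,f,P)$. Since $D$ is compact and convex, $\F_t(P)$ is nonempty, and $(t,P)\mapsto\F_t(P)$ has a closed graph.

\begin{assumption}\label{a:sep}
For every arc $a$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\rm(a)] $T_a(v,\xi)=T_a(v_a,\xi)$ depends on $v$ only through $v_a$, and is nondecreasing in $v_a\in[0,\bar q]$;
\item[\rm(b)] there are $m_a>0$ and $n_a\ge1$ such that $T_a(y',\xi)-T_a(y,\xi)\ge m_a(y'-y)^{n_a}$ for $0\le y\le y'\le\bar q$ and $\xi\in\Xi$.
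\end{itemize}
\end{assumption}

Both assumptions hold for the generalized Bureau of Public Roads (BPR) functions
$t_a^0\big(1+b_a(v_a/\mathrm{cap}_a(\xi))^{n_a}\big)$ with $t^0_a,b_a>0$, $n_a\ge1$ and positive Lipschitz capacities. Indeed, $(y')^{n_a}-y^{n_a}\ge(y'-y)^{n_a}$, so we may take $m_a=t_a^0b_a/\max_\xi\mathrm{cap}_a(\xi)^{n_a}$.

\subsection{Sample average approximation}

Let $P_M$ be the empirical distribution of $M$ independent observations from $P$. An \emph{estimator} is any measurable, possibly randomized, rule that returns some $\hat f_M\in\F_t(P_M)$ for each $M$. Put $\hat v_{M,a}=\Delta_a\hat f_M$ and denote its law by $P^{\otimes M}\circ\hat v_{M,a}^{-1}$. When the data come from $Q$ instead of $P$, this law moves by
\[
\DD_{M,a}(P,Q):=\dK\big(P^{\otimes M}\circ\hat v_{M,a}^{-1},\,Q^{\otimes M}\circ\hat v_{M,a}^{-1}\big).
\]

\subsection{The critical ratio of a network}

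A \emph{lateness pattern} records which paths are late. Let $\LL_t$ be the set of $\chi\in\{0,1\}^N$ for which there are $c\in\R^A_+$ and $\sigma\in[-t,t]$ such that $(\Delta^\top c)_r-\tau_r+\sigma$ is positive when $\chi_r=1$ and negative when $\chi_r=0$. Note that $0\in\LL_0\subseteq\LL_t$. Under the pattern $\chi$, a unit delay on arc $a$ raises the path disutilities by
\[
w_a(\chi)=\big(\Delta_{ar}(1+\lambda\chi_r)\big)_{r\in\mathcal R}.
\]
Let $I\subseteq\A$ and $S\subseteq\mathcal R$ satisfy $|S|=|I|+W$, and let $\bchi=(\chi^a)_{a\in I}\in\LL_t^I$. Define the square matrix
\[
H(\lambda)=H_{I,S,\bchi}(\lambda)=\begin{pmatrix}\big(w_a(\chi^a)_S^\top\big)_{a\in I}\\[2pt] \Pi_S\end{pmatrix}.
\]
The matrix $H(0)$ is a submatrix of $\binom{\Delta}{\Pi}$ and does not depend on $\bchi$. We call $(I,S)$ a \emph{basis} if $H(0)$ is nonsingular.

\begin{definition}[Critical ratio and sensitivity constants]\label{def:crit}
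The critical ratio $\lambda_t^*$ is the smallest positive root of any of the polynomials $\lambda\mapsto\det H_{I,S,\bchi}(\lambda)$, where $(I,S)$ is a basis and $\bchi\in\LL_t^I$. If there is no such root, then $\lambda_t^*=\infty$.

For $\lambda<\lambda^*_t$, let $\mathcal P_{a,t}\subset\R^N$ consist of $0$ and the columns indexed by $a$ of the matrices $H_{I,S,\bchi}(\lambda)^{-1}$, extended by zeros outside $S$. Here $(I,S)$ ranges over the bases with $a\in I$, and $\bchi$ over $\LL_t^I$. Put
\[
\kappa_{a,t}=\max\big\{|p^\top w_b(\chi)|:\ p\in\mathcal P_{a,t},\ b\in\A,\ \chi\in\LL_t\big\}.
\]
\end{definition}

Both quantities are given by finite computations and do not depend on the instance. Since $\LL_t$ grows with $t$, decreasing $t$ can only raise $\lambda_t^*$ and lower $\kappa_{a,t}$. If all deadlines equal $\tau$, neither depends on $t$. Indeed, a shift $\sigma<\tau$ can be removed by rescaling $c$, and a shift $\sigma\ge\tau$ gives the pattern $\mathbf 1\in\LL_0$.

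Call $R_k$ \emph{laminar} if any two of the sets $\{r\in R_k:a\in r\}$, $a\in\A$, are nested or disjoint. When $R_k$ consists of all paths of a two-terminal network, this is the absence of a ``bad configuration'', which characterizes extension-parallel networks \cite{HL}. These are built from single arcs by parallel composition and by adding one arc in series.

\begin{proposition}[Values of the critical ratio]\label{prop:val}
For every $t\ge0$, the following assertions hold.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\rm(i)] If $W=1$ and $R_1$ is laminar, then $\lambda_t^*=\infty$.
\item[\rm(ii)] If some $R_k$ is not laminar, then $\lambda_t^*\le1$.
\item[\rm(iii)] If $n=\dim\Delta(\ker\Pi)\ge1$, then $\lambda_t^*\ge n^{-(n+3)/2}$.
\item[\rm(iv)] For $n$ pairs of parallel arcs joined in series, with one OD pair and all $2^n$ paths, $\lambda_t^*=n^{-(1/2+o(1))n}$.
\end{itemize}
\end{proposition}

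\section{Statistical robustness of LAPUE}\label{sec:SR}

\subsection{Stability below the critical ratio}

We begin with a deterministic estimate. It compares any equilibrium under $P$ with any equilibrium under $Q$, and the two distributions need not be close.

\begin{theorem}[Stability of LAPUE and MLAPUE]\label{thm:stab}
Let $t\ge0$ and $\lambda<\lambda_t^*$, and let Assumption \ref{a:sep}(a) hold. Let $P,Q\in\PP$, $f\in\F_t(P)$ and $f'\in\F_t(Q)$, with arc flows $v$ and $v'$. Then, for every arc $a$,
\begin{equation}\label{eq:stab}
\big|\E_P[T_a(v'_a,\xi)-T_a(v_a,\xi)]\big|\le\kappa_{a,t}L\,\dK(P,Q).
\end{equation}
Moreover,
\begin{equation}\label{eq:cost}
\|\phi_t(f',Q)-\phi_t(f,P)\|_\infty\le(1+\lambda)\Big(1+\sum_a\kappa_{a,t}\Big)L\,\dK(P,Q).
\end{equation}
If Assumption \ref{a:sep}(b) also holds, then $m_a|v'_a-v_a|^{n_a}\le\kappa_{a,t}L\,\dK(P,Q)$. In particular, the equilibrium arc flows are then unique.
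\end{theorem}

Inequalities \eqref{eq:stab} and \eqref{eq:cost} involve neither the demands nor the slopes of the travel time functions. They therefore cover BPR functions at zero flow, where the slope may vanish.

\subsection{The sharp threshold}

We can now state the main result.

\begin{theorem}[Statistical robustness of the LAPUE estimator]\label{thm:main}
Fix a network and its deadlines, and consider instances satisfying Assumptions \ref{a:lip} and \ref{a:sep}.
\begin{itemize}
\item[\rm(i)] Let $t\ge0$ and $\lambda<\lambda_t^*$. For every instance, estimator and arc $a$,
\begin{equation}\label{eq:main}
\DD_{M,a}(P,Q)\le\Big(\frac{\kappa_{a,t}L}{m_a}\,\dK(P,Q)\Big)^{1/n_a}\qquad\text{for all }M\ge1\text{ and }P,Q\in\PP.
\end{equation}
\item[\rm(ii)] Let $t=0$ and $\lambda<\lambda_0^*$. For every arc $a$ and every prescribed exponent $n_a\ge1$, the number $\kappa_{a,0}$ is the smallest nonnegative constant with which \eqref{eq:main} holds in all instances.
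\item[\rm(iii)] Let $t=0$ and $\lambda=\lambda_0^*<\infty$. For some arc $a$, there is no finite constant with which \eqref{eq:main} holds in all instances.
\item[\rm(iv)] Let $t=0$ and $\lambda>\lambda_0^*$. There is an instance in which $\Xi$ is an interval and the travel times are affine in the flow, together with an arc $a$, a number $\varepsilon_0>0$ and finitely supported distributions $P^\gamma$, such that
\[
\dK(P^\gamma,P^{-\gamma})=2\gamma\qquad\text{and}\qquad\liminf_{M\to\infty}\DD_{M,a}(P^\gamma,P^{-\gamma})\ge\varepsilon_0
\]
for all sufficiently small $\gamma>0$.
\end{itemize}
The lower bounds in {\rm(ii)--(iv)} hold for every estimator.
\end{theorem}

Part (i) is a Lipschitz bound on every arc whose slope is bounded away from zero. Part (iv) rules out every modulus of continuity. Its travel times satisfy the smoothness and Lipschitz conditions in \cite[Assumptions 2.2 and 3.1]{LX}. On the support of $P^\gamma$ the path times stay away from the deadlines, so the same instance works for all small $t>0$. Thus the loss of robustness is not caused by the kink in the penalty.

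Combining the theorem with Proposition \ref{prop:val}(i)--(ii) gives a purely topological criterion.

\begin{corollary}
Let $W=1$ and $\theta_2>\theta_1$. Then $R_1$ is laminar if and only if, in every instance satisfying Assumptions \ref{a:lip} and \ref{a:sep}, the LAPUE estimators satisfy $\sup_{M,a}\DD_{M,a}(P,Q)\to0$ as $\dK(P,Q)\to0$.
\end{corollary}

\subsection{Regular equilibria on arbitrary networks}

A particular instance may be robust even if $\lambda\ge\lambda_t^*$ or the travel times are not separable. In this subsection we drop Assumption \ref{a:sep}. Instead we suppose that $\nabla_vT$ exists and is jointly continuous for $v$ in a neighborhood of $\Delta D$ and $\xi\in\Xi$. Let $\mathcal J_t(f,P)$ be the set of matrices
\[
\E_P\big[\diag(\mathbf 1+\lambda\pi(\xi))\nabla_fC(f,\xi)\big],
\]
where $\pi$ is measurable and $\pi_r(\xi)\in\partial_zh(C_r(f,\xi)-\tau_r,t)$ almost surely. Here $\partial_z$ is the convex subdifferential.

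\begin{definition}[Regular equilibrium]
A point $\bar f\in\F_t(P)$ is regular if, for each $J\in\mathcal J_t(\bar f,P)$, there are neighborhoods of $0$ and $\bar f$ such that, for every $y$ in the first, the inclusion
\[
y\in\phi_t(\bar f,P)+J(f-\bar f)+\mathcal N_D(f)
\]
has a unique solution $f$ in the second, and this solution is Lipschitz continuous in $y$.
\end{definition}

For $t>0$, the set $\mathcal J_t$ contains only the Jacobian of $\phi_t$, and this is the strong regularity assumed in \cite{LX}.

\begin{theorem}[Statistical robustness of regular equilibria]\label{thm:reg}
Let $t_*\ge0$ and $\lambda\ge0$. Let $f(\cdot)$ be continuous on $\PP$, with $f(P)$ a regular element of $\F_{t_*}(P)$ for every $P$. Then there is a constant $K$ such that $\hat f_M=f(P_M)$ satisfies
\begin{equation}\label{eq:reg}
\dK\big(P^{\otimes M}\circ\hat f_M^{-1},\,Q^{\otimes M}\circ\hat f_M^{-1}\big)\le K\,\dK(P,Q)\qquad\text{for all }M,P,Q.
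\end{equation}
If moreover $\F_{t_*}(P)$ is a singleton for every $P$, then the same is true of $\F_t(P)$ for all $t\ge0$ in a neighborhood of $t_*$, and the corresponding estimators satisfy \eqref{eq:reg} with one constant $K$.
\end{theorem}

For $t_*>0$, the first assertion recovers the Lipschitz bound \eqref{eq:LX}. For $t_*=0$, it gives the bound for the LAPUE, and the second assertion removes the factor $1/t$.

\section{Examples}\label{sec:ex}

\subsection{Example 1: the two test networks of Li and Xu}

The first network in \cite[Section 4]{LX} has paths $\{1\},\{3,4,5\}$ for one OD pair and $\{2\},\{3,6\}$ for the other. A vector $p\in\ker\Pi$ is determined by its entries $\omega_1,\omega_2$ on the two paths through arc $3$. We have $p^\top w_3(\chi)=\beta\omega_1+\beta'\omega_2$, and for every other arc $p^\top w_a(\chi)=\pm\beta''\omega_i$ for some $i$. All the coefficients $\beta,\beta',\beta''$ lie in $[1,1+\lambda]$.

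Every basis therefore reduces to a triangular system of order at most two, whose diagonal entries have modulus at least one. Each $p\in\mathcal P_{a,t}$ has $|\omega_i|\le1+\lambda$ and $\omega_1\omega_2\le0$. Hence
\[
\lambda_t^*=\infty\quad\text{and}\quad\kappa_{a,t}\le(1+\lambda)^2\qquad\text{for all }t\ge0.
\]
For the value $\lambda=2$ used there, \eqref{eq:main} holds with the constant $9$.

The second network is that of Nguyen and Dupuis. Among the paths 2-18-11, 2-17-7-10-15 and 2-17-7-9-11, which join the same OD pair, arc $11$ lies on the first and third and arc $17$ on the second and third. Thus $\lambda_t^*\le1$. For $\lambda<\lambda_t^*$, Theorem \ref{thm:main} applies although $\Delta$ does not have full column rank.

\subsection{Example 2: the Braess network}

Consider five arcs and the paths $r_1=\{1,3\}$, $r_2=\{4,2\}$ and $r_3=\{1,5,2\}$. The only basis whose rows do not form a laminar family has $I=\{1,2\}$ and $S=\mathcal R$. By the proof of Proposition \ref{prop:val}(i), no other basis contributes a positive root. For this one,
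\[
\det H(\lambda)=\det\begin{pmatrix}\beta_1&0&\beta_2\\0&\beta_3&\beta_4\\1&1&1\end{pmatrix}
=\beta_1\beta_3\Big(1-\frac{\beta_2}{\beta_1}-\frac{\beta_4}{\beta_3}\Big),\qquad\beta_i\in\{1,1+\lambda\}.
\]
This is negative for $\lambda<1$. Together with Proposition \ref{prop:val}(ii), we obtain $\lambda_t^*=1$.

The failure above the threshold can be seen with BPR functions and one random capacity. Take $\lambda=2$, $q=2$, $\tau=29$, $d=(0,0,40)$, $\Xi=[2/11,2/9]$ and
\[
T_1=1+v_1/\xi,\quad T_2=1+v_2/\xi,\quad T_3=30+v_3,\quad T_4=30+v_4,\quad T_5=1+v_5.
\]
Then $C_1,C_2\ge31$ and $C_3\le27$ for all feasible flows. Let $t\in[0,1]$, $\sigma=\E_P[1/\xi]$ and $u=\phi_t(f,P)$. Since $u_1-u_2=3(\sigma+1)(f_1-f_2)$, every equilibrium has the form $f=(1-y,1-y,2y)$ with $y\in[0,1]$. For such flows,
\[
u_1-u_3=(\sigma-5)(1+y).
\]
The equilibrium is therefore $(1,1,0)$ if $\sigma<5$ and $(0,0,2)$ if $\sigma>5$. Dirac measures on either side of $\xi=1/5$, however close, give $\DD_{M,5}=2$ for every $M$.

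If $\sigma=5$, every $y\in[0,1]$ gives an equilibrium. This persists when $\xi=1/5$ and independent noise, uniform on $[-1/3,1/3]$, is added to each arc time. The path times then have densities in location families, and the mean arc times are strictly increasing. So the uniqueness of arc flows, in the form stated in \cite[Theorem 2.1 and Proposition 2.1]{LX}, needs a further hypothesis. We do not use those statements.

\section{Concluding remarks}\label{sec:con}

For separable travel times, the LAPUE obeys a robustness bound of the form \eqref{eq:main} in all instances exactly when $\theta_2/\theta_1<\lambda_0^*$, and the best constant is $\kappa_{a,0}$. The threshold can be infinite, but it can also be superexponentially small on a series-parallel network. Above it, robustness depends on the instance, and Theorem \ref{thm:reg} gives a sufficient condition.

Our optimality statements concern $t=0$ and allow arbitrary path attributes $d$ and random free-flow times. We have not determined the exact threshold for a fixed $t>0$, or for narrower classes of instances such as those with $d=0$. In those settings $\lambda_t^*$ is a lower bound for it.

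\appendix
\section*{Appendix}

\section{Preliminaries}\label{app:pre}

The Kantorovich distance $\dK(P,Q)$ is the supremum of $|\E_Pg-\E_Qg|$ over $1$-Lipschitz functions $g$. It equals the minimum of $\E\|\xi-\xi'\|$ over couplings of $P$ and $Q$. It metrizes weak convergence on $\PP$, which is compact.

\begin{lemma}\label{lem:stat}
Fix an estimator.
\begin{itemize}
\item[\rm(i)] Let $Y$ be a matrix and $n\ge1$. Suppose that the estimates $\hat f_M,\hat f_M'$ from any two samples, with empirical distributions $P_M,Q_M$, satisfy $\|Y\hat f_M-Y\hat f'_M\|^n\le K\dK(P_M,Q_M)$. Then the laws of $Y\hat f_M$ under $P$ and $Q$ are at distance at most $(K\dK(P,Q))^{1/n}$.
\item[\rm(ii)] $\liminf_M\DD_{M,a}(P,Q)$ is at least the distance between the intervals $\conv\Delta_a\F_t(P)$ and $\conv\Delta_a\F_t(Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i). Draw $M$ independent pairs $(\xi^i,\tilde\xi^i)$ from an optimal coupling of $P$ and $Q$. Then $\E\,\dK(P_M,Q_M)\le\frac1M\sum_i\E\|\xi^i-\tilde\xi^i\|=\dK(P,Q)$. Jensen's inequality gives $\E\|Y\hat f_M-Y\hat f_M'\|\le(K\dK(P,Q))^{1/n}$.

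Part (ii). Almost surely $P_M\to P$. By the closed graph property and compactness of $D$, the distance from $\hat f_M$ to $\F_t(P)$ tends to zero almost surely, and hence in mean. So every limit point of $\E\hat v_{M,a}$ lies in $\conv\Delta_a\F_t(P)$. The same holds for $Q$, and $\DD_{M,a}$ is at least the absolute difference of the two means.
\end{proof}

\begin{lemma}\label{lem:CB}
Let $U,V\in\R^{m\times n}$ and let $\Sigma$ be a nonnegative diagonal $m\times m$ matrix. Let $\mathcal E$ be the family of $n$-element row sets $E$ with $\det U_E\ne0$. Suppose that $\det U_E\det V_E>0$ for all $E\in\mathcal E$, and that $\det\Sigma_{EE}>0$ for some $E\in\mathcal E$. If $V^\top\Sigma U\omega=y$, then $\Sigma U\omega$ is a convex combination of the vectors $\zeta^E$, $E\in\mathcal E$, where $\zeta^E$ is the solution of $V^\top\zeta=y$ supported in $E$.
\end{lemma}

\begin{proof}
Put $\alpha_E=\det\Sigma_{EE}\det U_E\det V_E\ge0$. By the Cauchy--Binet formula, $\alpha:=\det(V^\top\Sigma U)=\sum_{E\in\mathcal E}\alpha_E>0$. For $g\in\R^m$, we evaluate $\det\big((V^\top+yg^\top)\Sigma U\big)$ in two ways. The rank-one update formula gives $\alpha(1+g^\top\Sigma U\omega)$. The Cauchy--Binet formula gives
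\[
\sum_{E\in\mathcal E}\det\Sigma_{EE}\det U_E\det(V_E^\top+yg_E^\top)=\sum_{E\in\mathcal E}\alpha_E(1+g^\top\zeta^E).
\]
As $g$ is arbitrary, $\Sigma U\omega=\sum_E(\alpha_E/\alpha)\zeta^E$.
\end{proof}

\section{Proofs for Section \ref{sec:model}}

\subsection{Proof of Proposition \ref{prop:val}}

We first exhibit some patterns. Let $r\in R_k$ have $|r|$ arcs. No other path of $R_k$ contains $r$ or is contained in it. If the arcs of $r$ have time $\tau_r/(|r|-\frac12)$ and all others have time $0$, then $r$ is the only late path of $R_k$. If the arcs of $r$ have time $0$ and all others have time $2\tau_r$, then $r$ is the only path of $R_k$ that is not late. A small perturbation removes any ties in other OD pairs. Hence both $e_r$ and $\mathbf 1-e_r$ occur as restrictions to $R_k$ of patterns in $\LL_0$.

Part (i). For a basis, the rows of $H(0)$ are the indicators of distinct nonempty subsets of $S$, any two of which are nested or disjoint. Each of these sets has an element that lies in none of its proper subsets in the family. Otherwise its row would be the sum of the rows of its maximal proper subsets. Choose one such element for each set. By laminarity it belongs to no other set of the same or smaller size, so the chosen elements are distinct. Ordering the rows by size, and the columns by the chosen elements, makes $H(0)$ triangular with positive diagonal. For $\lambda\ge0$ the matrix $H(\lambda)$ has the same zero entries, so it is nonsingular.

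Part (ii). There are arcs $a,b$ and paths $r_1,r_2,r_3\in R_k$ such that $r_1$ uses $a$ but not $b$, $r_2$ uses $b$ but not $a$, and $r_3$ uses both. Let $I=\{a,b\}$, and let $S$ consist of these paths and one path from each other OD pair. Choose $\chi^a$ and $\chi^b$ to equal $e_{r_1}$ and $e_{r_2}$ on $R_k$. Expanding along the rows of the other OD pairs, we get
\[
\pm\det H(\lambda)=\det\begin{pmatrix}1+\lambda&0&1\\0&1+\lambda&1\\1&1&1\end{pmatrix}=\lambda^2-1.
\]
So $(I,S)$ is a basis and $1$ is a root.

Part (iii). Take a basis with $j=|I|\ge1$. For each OD pair, subtract one of its columns in $S$ from its other columns. This gives $\det H(\lambda)=\pm\det(U+\lambda X)$ with $U,X\in\{0,\pm1\}^{j\times j}$. The matrix $U$ is nonsingular and is obtained by applying rows of $\Delta$ to vectors in $\ker\Pi$, so $j\le n$. By Cramer's rule and Hadamard's inequality, the entries of $U^{-1}$ have modulus at most $j^{(j-1)/2}$. Hence $\|U^{-1}X\|_2\le j^{(j+3)/2}$, and there is no positive root below $n^{-(n+3)/2}$.

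Part (iv). The lower bound follows from (iii). Alon and Vu \cite{AV} prove that there are invertible matrices $B\in\{0,1\}^{n\times n}$ whose inverse has an entry of modulus $\beta=n^{(1/2+o(1))n}$. Let this entry be $(B^{-1})_{ji}$. Identify a path with the indicator of the upper arcs it uses. Let $I$ be the set of upper arcs, and let $S$ consist of the columns of $B$ and the zero vector. Then
$H(0)=\left(\begin{smallmatrix}B&0\\\mathbf 1^\top&1\end{smallmatrix}\right)$,
and $g:=(H(0)^{-1})_{ji}$ has modulus $\beta$.

Replacing the $i$th upper arc in $I$ by the lower one changes only the sign of the $i$th column of the inverse, among the columns indexed by arcs. So we may assume that path $j$ uses the $i$th arc of $I$. Give this arc the pattern $e_j$ or $\mathbf 1-e_j$, and give the other arcs the pattern $0$. Then $\det H(\lambda)/\det H(0)$ equals $1+\lambda g$ or $1+\lambda(1-g)$ respectively. For $\beta>1$, one of these has a positive root that is at most $1/(\beta-1)$. \qed

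\section{Proofs for Section \ref{sec:SR}}

\subsection{Proof of Theorem \ref{thm:stab}}

\emph{Step 1: increments of the disutility.} We claim that for $p\in\R^N$ and $c,c'\in\R^A_+$,
\begin{equation}\label{eq:sec}
p^\top\big(G_t(c')-G_t(c)\big)\le\sum_a\max_{\chi\in\LL_t}\,(c'_a-c_a)\,p^\top w_a(\chi).
\end{equation}
The map $G_t$ is an average, over $\sigma\in[-t,t]$, of the maps obtained by replacing $h(z,t)$ with $\max\{z+\sigma,0\}$. It suffices to prove the bound for one such map. By continuity we may assume that $(\Delta^\top c)_r-\tau_r+\sigma\neq0$ for all $r$. Along the segment from $c$ to $c'$, the map is then piecewise affine. Except at finitely many points, its derivative is $\sum_a(c_a'-c_a)w_a(\chi)$ for some $\chi\in\LL_t$. Integration gives \eqref{eq:sec}.

Put
\[
x=f'-f,\qquad z_a=\E_P[T_a(v_a',\xi)-T_a(v_a,\xi)],\qquad g=\phi_t(f',Q)-\phi_t(f',P).
\]
By \eqref{eq:sec} and Assumption \ref{a:lip}, the function $\xi\mapsto p^\top G_t(T(v',\xi))$ has Lipschitz constant at most $L\max_{b,\chi}|p^\top w_b(\chi)|$. Therefore
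\begin{equation}\label{eq:g}
|p^\top g|\le L\,\dK(P,Q)\max_{b\in\A,\,\chi\in\LL_t}|p^\top w_b(\chi)|\qquad(p\in\R^N).
\end{equation}

Next apply \eqref{eq:sec} with $c=T(v,\xi)$ and $c'=T(v',\xi)$. By Assumption \ref{a:sep}(a), each $c_a'-c_a$ is either nonnegative for all $\xi$ or nonpositive for all $\xi$. Taking expectations gives
\[
p^\top\big(\phi_t(f',P)-\phi_t(f,P)\big)\le\sum_a\max_{\chi\in\LL_t}z_a\,p^\top w_a(\chi).
\]
The right side is the support function of the polytope $\sum_az_a\conv\{w_a(\chi):\chi\in\LL_t\}$. So there are $\alpha_{a\chi}\ge0$ with $\sum_\chi\alpha_{a\chi}=1$ such that
\begin{equation}\label{eq:lin}
\phi_t(f',P)-\phi_t(f,P)=\sum_{a,\chi}\alpha_{a\chi}z_aw_a(\chi).
\end{equation}
We have $z_a\Delta_ax\ge0$, and $z_a=0$ whenever $\Delta_ax=0$. Hence we can write $\alpha_{a\chi}z_a=s_{a\chi}\Delta_ax$ with $s_{a\chi}\ge0$.

\emph{Step 2: a linear system.} Let $S_0$ be the set of paths used by $f$ or $f'$. It meets every $R_k$. Let $(\rho,\mu)$ and $(\rho',\mu')$ be given by \eqref{eq:comp} for the two equilibria, and let $r\in S_0$. If $x_r>0$, then $\rho'_r=0$. If $x_r<0$, then $\rho_r=0$. If $x_r=0$, then both vanish. In each case $\rho_r'-\rho_r=-\eta_rx_r$ for some $\eta_r\ge0$. Thus, for every $\epsilon>0$, the identity
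\begin{equation}\label{eq:sys}
\sum_{a,\chi}s_{a\chi}(\Delta_ax)\,w_a(\chi)+\sum_{r\in S_0}(\eta_r+\epsilon)x_re_r=\epsilon x-g+\Pi^\top(\mu'-\mu)
\end{equation}
holds in the coordinates of $S_0$.

Let the columns of $Z\in\R^{N\times n}$ form a basis of the space of vectors in $\ker\Pi$ supported in $S_0$, so that $n=|S_0|-W$. If $n=0$, then $x=0$ and $z=0$. Otherwise write $x=Z\omega$, and define $U$, $V$ and the diagonal matrix $\Sigma$ row by row:
\[
\begin{array}{c|ccc}
\text{row}&U&V&\Sigma\\\hline
(a,\chi)\in\A\times\LL_t&\Delta_aZ&w_a(\chi)^\top Z&s_{a\chi}\\
r\in S_0&e_r^\top Z&e_r^\top Z&\eta_r+\epsilon
\end{array}
\]
Multiplying \eqref{eq:sys} by $Z^\top$, we obtain
\[
V^\top\Sigma U\omega=Z^\top(\epsilon x-g),\qquad\text{and}\qquad z_a=\sum_\chi(\Sigma U\omega)_{(a,\chi)}.
\]

\emph{Step 3: signs of minors.} Let $E$ be a set of $n$ rows with $\det U_E\ne0$. The rows of $U$ belonging to one arc coincide, so $E$ contains at most one of them. Hence $E$ consists of pairs $(a,\chi^a)$, $a\in I$, and of the paths in $S_0\setminus S$, for some $I\subseteq\A$ and $S\subseteq S_0$ with $|S|=|I|+W$.

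Restrict all vectors to the coordinates in $S_0$, and choose $Z'$ with $\Pi_{S_0}Z'=\Id$. The matrix $(Z\ Z')$ is nonsingular. By block triangularity, every $n\times|S_0|$ matrix $Y$ satisfies
\[
\det(YZ)=\det\begin{pmatrix}Y\\\Pi_{S_0}\end{pmatrix}\det(Z\ Z').
\]
Expanding along the unit rows $e_r^\top$, $r\in S_0\setminus S$, we find that
\[
\det U_E=c_E\det H_{I,S,\bchi}(0),\qquad\det V_E=c_E\det H_{I,S,\bchi}(\lambda)
\]
with the same $c_E\ne0$. So $(I,S)$ is a basis. Since $\lambda<\lambda_t^*$, the polynomial $\det H_{I,S,\bchi}$ has no root in $[0,\lambda]$, and $\det U_E\det V_E>0$. Moreover, $Z$ has rank $n$, so some such $E$ consists of path rows only, and for it $\det\Sigma_{EE}>0$. Thus Lemma \ref{lem:CB} applies.

\emph{Step 4: the basic solutions.} Fix $E$ as above and write $\zeta=\zeta^E$. The equation $V^\top\zeta=Z^\top(\epsilon x-g)$ says that
\[
\sum_{b\in I}\zeta_{(b,\chi^b)}w_b(\chi^b)+\sum_{r\in S_0\setminus S}\zeta_re_r-(\epsilon x-g)
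\]
is orthogonal to the range of $Z$. For $a\in I$, let $p\in\mathcal P_{a,t}$ be the column of $H_{I,S,\bchi}(\lambda)^{-1}$ indexed by $a$. It is supported in $S$ and satisfies $\Pi p=0$, so it lies in the range of $Z$. Also, $p^\top w_b(\chi^b)$ equals $1$ for $b=a$ and $0$ for the other $b\in I$. Hence
\[
\sum_\chi\zeta_{(a,\chi)}=p^\top(\epsilon x-g).
\]
For $a\notin I$ the same holds with $p=0$. Lemma \ref{lem:CB} now gives
$|z_a|\le\max_{p\in\mathcal P_{a,t}}|p^\top(\epsilon x-g)|$. Letting $\epsilon\downarrow0$ and using \eqref{eq:g}, we obtain \eqref{eq:stab}.

Inequality \eqref{eq:cost} follows from \eqref{eq:stab}, \eqref{eq:lin}, and \eqref{eq:g} with $p=e_r$. Finally, Assumption \ref{a:sep}(b) gives $|z_a|\ge m_a|v_a'-v_a|^{n_a}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Part (i) follows from Theorem \ref{thm:stab} and Lemma \ref{lem:stat}(i) with $Y=\Delta_a$.

From now on $t=0$. Call $S\subseteq\mathcal R$ a \emph{cover} if it meets every $R_k$. For a nonnegative array $s=(s_{a\chi})$ indexed by $\A\times\LL_0$ and any $S\subseteq\mathcal R$, put
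\[
J(s)=\sum_{a,\chi}s_{a\chi}w_a(\chi)\Delta_a,\qquad
K_S(s)=\begin{pmatrix}J(s)_{SS}&-\Pi_S^\top\\\Pi_S&0\end{pmatrix},\qquad F_S(s)=\det K_S(s).
\]
We write $s>0$ if all entries are positive. If $S$ is not a cover, then $K_S$ has a zero row and $F_S=0$. For a basis $(I,S)$ and $\bchi\in\LL_0^I$, let $s^{\bchi}$ be the indicator of $\{(a,\chi^a):a\in I\}$. Then
\[
K_S(s^{\bchi})=\begin{pmatrix}H(\lambda)^\top&0\\0&\Id_W\end{pmatrix}
\begin{pmatrix}\Id_{|I|}&0&0\\0&0&-\Id_W\\0&\Id_W&0\end{pmatrix}
\begin{pmatrix}H(0)&0\\0&\Id_W\end{pmatrix},
\]
and consequently
\begin{equation}\label{eq:fac}
F_S(s^{\bchi})=\det H(0)\,\det H_{I,S,\bchi}(\lambda).
\end{equation}

The next lemma realizes every matrix $J(s)$ with $s>0$ in a traffic model.

\begin{lemma}\label{lem:real}
Let $S$ be a cover, $s>0$, $a,b\in\A$ and $\bar\chi\in\LL_0$. For every sufficiently small $\delta>0$, put $\bar f=\delta\mathbf 1_S$. There is an instance with $q=\Pi\bar f$, $\Xi$ an interval and travel times affine in the flow, and there are finitely supported distributions $P^\gamma$, $|\gamma|\le\delta$, with the following properties.
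\begin{itemize}
\item[\rm(a)] Assumptions \ref{a:lip} and \ref{a:sep} hold with $L=1$ and all exponents equal to $1$. For every $\xi$, the slope of $T_a(\cdot,\xi)$ is $m_a=\sum_\chi s_{a\chi}$.
\item[\rm(b)] $\dK(P^\gamma,P^{\gamma'})=|\gamma-\gamma'|$.
\item[\rm(c)] $\F_0(P^\gamma)$ consists of the $f\in D$ supported in $S$ for which, for some $\mu$, the vector
\begin{equation}\label{eq:aff}
\rho=J(s)(f-\bar f)+\gamma w_b(\bar\chi)-\Pi^\top\mu
\end{equation}
satisfies $\rho_r\ge0$ and $\rho_rf_r=0$ for all $r\in S$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\pi_\chi=s_{a\chi}/m_a$. These numbers are positive and sum to one. Since patterns are defined by strict inequalities, each $\chi\in\LL_0$ is realized by a strictly positive vector $c^\chi$. Choose points $\xi_\chi\in\R$ far apart. For $a'\in\A$ and $|u|\le\delta/\pi_{\bar\chi}$, define
\[
T_{a'}(y,\xi_\chi+u)=c^\chi_{a'}+\frac{s_{a'\chi}}{\pi_\chi}\,y+u\,1_{\{a'=b\}}.
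\]
For small $\delta$ these times are positive and produce the pattern $\chi$ for all feasible flows. Interpolate linearly in $\xi$ across the gaps between the intervals. If the gaps are long enough, then (a) holds.

Let $P^\gamma$ put mass $\pi_\chi$ at $\xi_\chi$ for $\chi\ne\bar\chi$, and mass $\pi_{\bar\chi}$ at $\xi_{\bar\chi}+\gamma/\pi_{\bar\chi}$. Moving this atom gives the upper bound in (b), and comparing means gives the lower bound. Since the pattern at each atom is fixed,
\[
\phi_0(f,P^\gamma)=\phi_0(\bar f,P^0)+J(s)(f-\bar f)+\gamma w_b(\bar\chi)\qquad(f\in D).
\]
Choose $d\ge0$ so that $\phi_0(\bar f,P^0)$ is constant on $S$. Outside $S$, take $d$ so large that no path there is ever a cheapest path of its OD pair. Then (c) follows from \eqref{eq:comp}.
\end{proof}

\medskip\noindent\textbf{Part (ii).} We may assume that $\kappa_{a,0}>0$. Write $\kappa_{a,0}=|p^\top w_b(\bar\chi)|$, where $p$ is the column of $H_{I,S,\bchi}(\lambda)^{-1}$ indexed by $a$. Let $s=s^{\bchi}+\epsilon\mathbf 1$. By \eqref{eq:fac}, $K_S(s)$ is nonsingular for small $\epsilon\ge0$. Define $x$, supported in $S$, by
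\[
K_S(s)\binom{x_S}{\mu}=\binom{-w_b(\bar\chi)_S}{0}.
\]
We have $p^\top J(s^{\bchi})=\Delta_a$ and $\Pi p=0$. So at $\epsilon=0$, multiplying the first block row by $p_S^\top$ gives $\Delta_ax=-p^\top w_b(\bar\chi)$. With $m_a=1+\epsilon|\LL_0|$, it follows that
\begin{equation}\label{eq:att}
\kappa':=m_a|\Delta_ax|\to|p^\top w_b(\bar\chi)|\qquad\text{as }\epsilon\downarrow0.
\end{equation}

Fix a small $\epsilon>0$, apply Lemma \ref{lem:real}, and put $\gamma=\delta/(1+\|x\|_\infty)$. Then $\bar f\in\F_0(P^0)$ and $\bar f+\gamma x\in\F_0(P^\gamma)$, with $\rho_S=0$ in both cases. The arc flows are unique by Theorem \ref{thm:stab}. Hence Lemma \ref{lem:stat}(ii) gives
\begin{equation}\label{eq:low}
\liminf_{M}\DD_{M,a}(P^0,P^\gamma)\ge\Lambda:=\gamma|\Delta_ax|=\frac{\kappa'L}{m_a}\,\dK(P^0,P^\gamma).
\end{equation}
This proves the assertion for $n_a=1$.

For an exponent $n>1$, let $y_0<y_1=y_0+\Lambda$ be the two equilibrium flows on $a$. Let $\psi$ be the continuous function that is the identity on $[y_0,y_1]$ and has slope $B=n(\bar q/\Lambda)^{n-1}$ elsewhere. Replace the term $m_ay$ in $T_a$ by $m_a\psi(y)$. The number $B$ does not depend on $\delta$, so $\psi=O(\delta)$ on $[0,\bar q]$, and $T_a$ stays positive for small $\delta$. The constant $L$ is unchanged, and both flows remain equilibria.

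If a subinterval of $[0,\bar q]$ has length $l_1$ inside $[y_0,y_1]$ and $l_2$ outside it, then
\[
(l_1+l_2)^n\le l_1^n+n\bar q^{\,n-1}l_2\le\Lambda^{n-1}(l_1+Bl_2).
\]
So Assumption \ref{a:sep}(b) holds on $a$ with exponent $n$ and constant $m_a'=m_a\Lambda^{1-n}$. The arc flows are again unique, and the lower bound $\Lambda$ equals $(\kappa'L\,\dK(P^0,P^\gamma)/m_a')^{1/n}$. By \eqref{eq:att}, this proves (ii).

\medskip\noindent\textbf{Part (iii).} Take a basis and patterns with $\det H(\lambda)=0$, and let $\lambda'\uparrow\lambda$. The determinant of $H(0)H(\lambda')^{-1}$ is unbounded. The last $W$ rows of this matrix are $(0\ \ \Id_W)$, so some entry of its $I\times I$ block is unbounded. That entry is $\Delta_bp=p^\top w_b(0)$ for some $a,b\in I$, where $p$ is the column of $H(\lambda')^{-1}$ indexed by $a$.

Carry out the affine construction of Part (ii) at the ratio $\lambda'$, with this $p$, this $b$ and $\bar\chi=0$. By \eqref{eq:att}, it yields \eqref{eq:low} with $\kappa'$ as large as we wish. Displaying the ratio as a superscript, we have
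\begin{equation}\label{eq:mix}
w^{\lambda'}_{a'}(\chi)=\frac{\lambda'}{\lambda}\,w^\lambda_{a'}(\chi)+\Big(1-\frac{\lambda'}{\lambda}\Big)w_{a'}^\lambda(0)\qquad(a'\in\A).
\end{equation}
Hence $J^{\lambda'}(s)=J^\lambda(s')$ for some $s'>0$ with $\sum_\chi s'_{a\chi}=\sum_\chi s_{a\chi}$. Apply Lemma \ref{lem:real} at the ratio $\lambda$ to $s'$, taking $\delta$ small enough for both constructions. The new instance has the same $L$, the same $m_a$ and the same sets $\F_0(P^\gamma)$. So it also satisfies \eqref{eq:low}, which proves (iii).

\medskip\noindent\textbf{Part (iv).} Call $S$ \emph{independent} if the columns of $\binom{\Delta}{\Pi}$ indexed by $S$ are linearly independent. If $S$ is an independent cover, the rows of $\Pi_S$ can be completed by rows of $\Delta$ to give a basis $(I,S)$. By \eqref{eq:fac} with zero patterns and by continuity, $F_S$ is then positive at some $s>0$.

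\emph{Step 1: a singular matrix.} Take a basis $(I,S)$ and patterns $\bchi$ with $\det H(\lambda_0^*)=0$. The set $S$ is an independent cover. Use \eqref{eq:mix} with $\lambda'=\lambda_0^*$ in each arc row and expand the determinant. This expresses $0=\det H(0)\det H(\lambda^*_0)$ as a combination, with positive weights, of the numbers $F_S(s^{\bchi'})$, where $\bchi'$ arises from $\bchi$ by replacing some patterns with $0$. One of these numbers is $(\det H(0))^2>0$, so another is negative. By continuity, $F_S$ takes both signs on the convex set $\{s>0\}$, and hence vanishes somewhere in it.

\emph{Step 2: a minimal singular matrix.} Among the independent covers $S$ for which $F_S$ has a zero $s>0$, choose one of least cardinality, and fix such a zero. If $S'\subsetneq S$ is a cover, then $F_{S'}$ has no zero in the positive orthant and is positive somewhere in it. Therefore
\begin{equation}\label{eq:min}
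F_{S'}(s)>0\qquad\text{for every cover }S'\subsetneq S.
\end{equation}
Let $S^\circ$ be the set of $r\in S$ for which $S\setminus\{r\}$ is a cover. It is nonempty, because $F_S\equiv1$ when $|S|=W$.

The matrix $K_S(s)$ is singular, and by \eqref{eq:min} it has a nonzero principal minor of order one less than its size. So its kernel is a line, and its adjugate has the form $\binom{x}{\mu_0}\binom{\ell}{\nu}^\top$, where the factors span the right and left kernels. Extend $x$ and $\ell$ by zeros outside $S$. Then
\[
\Pi x=\Pi\ell=0,\qquad\ell_S^\top J(s)_{SS}=-\nu^\top\Pi_S,\qquad x_r\ell_r=F_{S\setminus\{r\}}(s)>0\quad(r\in S^\circ).
\]
Outside $S^\circ$ both vectors vanish, because they lie in $\ker\Pi$. Thus $x$ and $\ell$ are nonzero and have the same signs. By independence, there are arcs $a,b$ with $\Delta_ax\ne0$ and $\Delta_b\ell\ne0$. Changing the signs of both factors if necessary, we may assume that $\Delta_b\ell>0$. Apply Lemma \ref{lem:real} with these $S,s,a,b$ and with $\bar\chi=0$.

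\emph{Step 3: equilibria at $\gamma=0$.} Let $f\in\F_0(P^0)$, with $\rho$ and $\mu$ as in \eqref{eq:aff}. Put $y=f-\bar f$ and $\eta_r=\rho_r/\delta\ge0$ for $r\in S$. If $\rho_r>0$, then $y_r=-\delta$. So $\rho_r=-\eta_ry_r$ on $S$, and $(y_S,\mu)$ lies in the kernel of $K_S(s)+\diag(\eta,0)$. The determinant of this matrix is
\[
\sum_{S'\subseteq S}F_{S'}(s)\prod_{r\in S\setminus S'}\eta_r,
\]
and every term is nonnegative.

Suppose that $\rho_r>0$ for some $r\in S$. Then $f_r=0$, and since demands are positive, $r\in S^\circ$. The determinant is thus at least $\eta_rF_{S\setminus\{r\}}(s)>0$. This forces $y=0$, contradicting $y_r=-\delta$. Hence $\eta=0$, and $y$ is a multiple of $x$. We conclude that
\[
\F_0(P^0)\subseteq\{\bar f+ux:\ u_-\le u\le u_+\},
\]
where $u_-<0<u_+$ are the extreme values of $u$ for which $\bar f+ux\ge0$.

\emph{Step 4: the jump.} Let $f\in\F_0(P^\gamma)$. The vector $f-\bar f$ is supported in $S$ and lies in $\ker\Pi$. Multiplying \eqref{eq:aff} by $\ell^\top$ therefore gives
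\[
\ell^\top\rho=\gamma\,\Delta_b\ell.
\]
If $\gamma>0$, then some $r\in S$ has $\ell_r>0$ and $\rho_r>0$. For this path, $x_r>0$ and $f_r=0$. Consequently, every limit point of such equilibria as $\gamma\downarrow0$ lies in $\F_0(P^0)$ and vanishes on a path with $x_r>0$. The only point of the segment in Step 3 with the latter property is $\bar f+u_-x$. In the same way, the only limit point as $\gamma\uparrow0$ is $\bar f+u_+x$.

Put $\varepsilon_0=\frac12(u_+-u_-)|\Delta_ax|>0$. By compactness of $D$, the intervals $\conv\Delta_a\F_0(P^\gamma)$ and $\conv\Delta_a\F_0(P^{-\gamma})$ are at distance at least $\varepsilon_0$ for all small $\gamma>0$. Lemma \ref{lem:stat}(ii) and Lemma \ref{lem:real}(b) complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:reg}}

We claim that there are $K,\delta>0$ such that
\begin{equation}\label{eq:claim}
\|f-f'\|\le K\,\dK(P,Q)
\end{equation}
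whenever $t\ge0$, $|t-t_*|\le\delta$, and $f\in\F_t(P)$ and $f'\in\F_t(Q)$ lie within $\delta$ of $f(P)$ and $f(Q)$ respectively.

Suppose not. For each $j$, take $t_j,P_j,Q_j,f_j,f_j'$ violating the claim with $K=j$ and $\delta=1/j$. Then
\begin{equation}\label{eq:contra}
\dK(P_j,Q_j)<\|f_j-f_j'\|/j.
\end{equation}
Since $D$ is bounded and $\PP$ is compact, we may assume that $P_j$ and $Q_j$ converge to a common limit $P$. By continuity of the selection, $f_j$ and $f_j'$ converge to $\bar f=f(P)$.

Let $B_j(\xi)=\int_0^1\nabla_fC(f_j+u(f_j'-f_j),\xi)\,du$. It converges to $\nabla_fC(\bar f,\xi)$ uniformly in $\xi$. Let $\pi^j_r(\xi)\in[0,1]$ be the difference quotient of $h(\cdot,t_j)$ between $C_r(f_j,\xi)-\tau_r$ and $C_r(f_j',\xi)-\tau_r$, or the right derivative if these points coincide. It is a subgradient of $h(\cdot,t_j)$ at some point between them, and
\[
\phi_{t_j}(f_j',P_j)-\phi_{t_j}(f_j,P_j)=J_j(f_j'-f_j),\qquad J_j=\E_{P_j}\big[\diag(\mathbf 1+\lambda\pi^j(\xi))B_j(\xi)\big].
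\]

Along a subsequence, the laws of $(\xi,\pi^j(\xi))$ under $P_j$ converge weakly to a measure $\nu$ on $\Xi\times[0,1]^N$ with first marginal $P$. Every point $(\xi,\pi)$ in the support of $\nu$ is a limit of points $(\xi_j,\pi^j(\xi_j))$. As $h$ is jointly continuous, the subgradient inequality passes to the limit and gives $\pi_r\in\partial_zh(C_r(\bar f,\xi)-\tau_r,t_*)$. These subdifferentials are closed intervals, so the conditional mean of $\pi$ given $\xi$ satisfies the same inclusions. Hence
\[
J_j\to J:=\int\diag(\mathbf 1+\lambda\pi)\nabla_fC(\bar f,\xi)\,d\nu\in\mathcal J_{t_*}(\bar f,P).
\]

The points $f_j$ and $f_j'$ solve the linearized inclusion for this $J$ with left sides
\[
y_j=\phi_{t_*}(\bar f,P)+J(f_j-\bar f)-\phi_{t_j}(f_j,P_j),\qquad
y_j'=\phi_{t_*}(\bar f,P)+J(f'_j-\bar f)-\phi_{t_j}(f'_j,Q_j).
\]
Both tend to zero. By regularity, there is $c$ such that $\|f_j-f_j'\|\le c\|y_j-y_j'\|$ for large $j$. On the other hand, Assumption \ref{a:lip} and \eqref{eq:contra} give
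\[
\|y_j-y_j'\|\le\|J-J_j\|\,\|f_j-f_j'\|+\sqrt N(1+\lambda)L\,\dK(P_j,Q_j)=o(\|f_j-f_j'\|).
\]
Since $f_j\ne f_j'$, this is a contradiction, and the claim follows.

Taking $t=t_*$ in \eqref{eq:claim} and applying Lemma \ref{lem:stat}(i) gives \eqref{eq:reg}. Suppose finally that $\F_{t_*}(P)=\{f(P)\}$ for all $P$. By compactness and the closed graph property, for all $t$ close enough to $t_*$ and all $P$, every element of $\F_t(P)$ lies within $\delta$ of $f(P)$. Then \eqref{eq:claim} applies to all equilibria. It gives uniqueness when $P=Q$, and it gives \eqref{eq:reg} with the same $K$ by Lemma \ref{lem:stat}(i). \qed

\end{document}
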